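# Divergence Measures Consistent with Weak Relative Majorization: A Proof by Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lando and Bertoli-Barsotti compared two discrete distributions with a common support by means of their divergences from an empirical distribution. They proved that weak relative majorization holds if and only if the two distributions are ordered by every divergence "of the form B" whose convex generator is finite at 0. We give a short, self-contained proof of this theorem under the same assumptions. One Lorenz polygon is cut along the sides of the other, and each cut is one application of the finite Jensen inequality. No other property of the generator is used. The majorization between reciprocal ratios, on which the original proof rests, follows as a consequence.

**Key-Words:** Relative majorization; weak majorization; divergence measure; Lorenz curve; convex function; Jensen's inequality

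## 1 Introduction

A minimum divergence estimator depends on the divergence that is chosen, so it is useful to know when a whole class of divergences ranks two candidate distributions in the same way. Relative majorization [6] is an ordering designed for this purpose. Lando and Bertoli-Barsotti [8] studied a weak version of it, suited to samples that miss some points of the support. Their main result [8, theorem 3] characterizes this weak ordering by the divergences of the form B. Their proof inverts two piecewise linear curves to obtain a majorization between reciprocal ratios [8, theorem 2], and then quotes Karamata's theorem [7].

The literature offers three other routes to the result.

1. One may show that $y\mapsto y[\phi(1/y)-\phi(0)]$ is convex and non-increasing, where $\phi$ is the generator, and apply a weighted Tomić–Weyl inequality. The latter is proved by monotonicity of slopes and summation by parts (see [9], [11]).
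2. One may pass by Fenchel duality from Lorenz curves to the divergences generated by "angle" functions (see [4, theorem 5]), and then represent $\phi$ as a mixture of angles plus an affine function ([5], [13]).
3. One may obtain a stochastic matrix from Blackwell's theorem ([1], [12]), and then apply Jensen's inequality.

Each route is short once its auxiliary results are granted. The proof given here is simpler in the sense that it neither quotes nor reproves any of them. Its forward direction consists of one observation: if a convex polygon $U_G$ with sides $\ell_1,\dots,\ell_k$ lies above $U_H$, then $U_G=\max(U_H,\ell_1,\dots,\ell_k)$, and by Jensen's inequality none of these maxima increases the divergence. The converse takes one line.

The cutting device is old. It gives the elementary proof that a convex polygon inside another has the smaller perimeter (see [2]), a principle going back to Archimedes. In probability, Chacon and Walsh [3] cut potential functions by successive lines, and Müller and Rüschendorf [10] did the same with stop-loss transforms; see also [4]. Van Erven and Harremoës [14] expressed Rényi divergences through the slope of the Lorenz curve, and derived their monotonicity from a Markov kernel. The test functions in our converse are the classical ones of [5]. What we add is the direct application of the cuts to the divergence, with the endpoint of the polygon left free to rise. The rise supplies the weight of the point 0 in Jensen's inequality, so the weak ordering never has to be converted into a strong one.

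Section 2 contains the definitions, section 3.2 the whole proof, and sections 3.3 and 3.4 two consequences and an example.

## 2 Notation and preliminary results

The setting is that of [8]. The distributions $G$ and $H$ have strictly positive probability mass functions $g$ and $h$ on a finite or countable set $S$. The distribution $F$ has mass function $f$ and finite support $S_F\subseteq S$; in applications it is the empirical distribution. We write $\mu_G$ for the probability measure of $G$, and $u_+=\max(u,0)$.

**Definition 1.** List the points $x\in S_F$ in non-decreasing order of $g(x)/f(x)$. Divide $[0,1)$ into consecutive intervals, closed on the left, of lengths $f(x)$. The *increasing rearrangement* $r=(g/f)^{(F)}_\uparrow$ is the step function equal to $g(x)/f(x)$ on the interval of $x$. Define $s=(h/f)^{(F)}_\uparrow$ in the same way, with its own ordering of the points, and put

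$$U_G(z)=\int_0^z r\,dt,\qquad U_H(z)=\int_0^z s\,dt,\qquad z\in[0,1].$$

**Definition 2** ([6], [8])**.** We write $G\precsim^w_F H$ (*weak r-dominance*) if $U_G\ge U_H$ on $[0,1]$. We write $G\precsim_F H$ (*strong r-dominance*) if, in addition, $U_G(1)=U_H(1)$.

**Definition 3.** A *polygon* is a continuous function $L$ on $[0,1]$, with $L(0)=0$, that consists of finitely many affine pieces of positive slope. The *run* and *rise* of a piece are its horizontal and vertical increments.

Thus $U_G$ is a polygon whose pieces have run $f(x)$ and rise $g(x)$, for $x\in S_F$. It is convex because $r$ is non-decreasing. The same holds for $U_H$, with $h$ in place of $g$.

## 3 Divergence measures and weak majorization

### 3.1 Divergences of the form B

For a convex function $\phi:[0,\infty)\to\mathbb R$, the divergence of the form B is

$$d_B(G,F)=\sum_{x\in S}g(x)\,\phi\!\left(\frac{f(x)}{g(x)}\right).$$

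The sum is finite, since the terms outside $S_F$ add up to $\phi(0)\,\mu_G(S\setminus S_F)$. For a polygon $L$, put

$$D(L)=\int_0^1 L'(t)\,\phi\!\left(\frac1{L'(t)}\right)dt .$$

A piece with run $p$ and rise $q$ contributes $q\,\phi(p/q)$ to $D(L)$. Hence, if $\phi(0)=0$ or $S_F=S$,

$$d_B(G,F)=D(U_G),\qquad d_B(H,F)=D(U_H).\tag{1}$$

### 3.2 Consistency with weak r-dominance

We first show that cutting a polygon by a line does not increase $D$.

**Proposition 1.** Let $\phi:[0,\infty)\to\mathbb R$ be convex, with $\phi(0)=0$. Let $L$ be a polygon, and let $\ell$ be an affine function with slope $c>0$ and $\ell(0)\le0$. Then the polygon $M=\max(L,\ell)$ satisfies $D(M)\le D(L)$.

**Proof.** Divide $[0,1]$ into finitely many intervals, on each of which $L$ is affine and either $M=L$ or $M=\ell$. Let $p_i$ and $q_i$ be the runs and rises of $L$ on the intervals where $M=\ell$. If there are none, then $M=L$. Otherwise put $p=\sum p_i$. The two polygons start at 0 and have equal rises on the other intervals, so

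$$cp-\sum q_i=M(1)-L(1)\ge0 .$$

The positive weights $q_i/(cp)$ therefore add up to at most 1. Give the missing weight to the point 0, where $\phi$ vanishes. Jensen's inequality yields

$$cp\,\phi\!\left(\frac1c\right)=cp\,\phi\!\left(\sum\frac{q_i}{cp}\cdot\frac{p_i}{q_i}\right)\le\sum q_i\,\phi\!\left(\frac{p_i}{q_i}\right).$$

The two sides are the contributions of these intervals to $D(M)$ and $D(L)$. The other intervals contribute equally to both. ∎

We can now prove the main result, which is theorem 3 of [8].

**Theorem 1.** For $F$, $G$, $H$ as in section 2, the following are equivalent:

i) $G\precsim^w_F H$;

ii) $d_B(G,F)\le d_B(H,F)$ for every convex function $\phi:[0,\infty)\to\mathbb R$;

iii) $d_B(G,F)\le d_B(H,F)$ for the functions $\phi_c(u)=(cu-1)_+$, $c>0$.

**Proof.** i) ⇒ ii). Subtracting a constant from $\phi$ subtracts it from both divergences, so we may assume $\phi(0)=0$. The convex polygon $U_G$ is the maximum of the affine functions $\ell_1,\dots,\ell_k$ that extend its pieces. These have positive slopes, and $\ell_j(0)\le U_G(0)=0$. Since $U_G\ge U_H$,

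$$U_G=\max(U_H,\ell_1,\dots,\ell_k).$$

Applying proposition 1 $k$ times gives $D(U_G)\le D(U_H)$, which is ii) by (1).

ii) ⇒ iii). Each $\phi_c$ is convex.

iii) ⇒ i). Fix $z\in[0,1)$ and put $c=s(z)>0$. Then

$$cz-U_G(z)\le\int_0^1(c-r)_+\,dt\le\int_0^1(c-s)_+\,dt=cz-U_H(z).$$

The first inequality holds because its left side is $\int_0^z(c-r)\,dt$. The second is iii), by (1) and the identity $y\,\phi_c(1/y)=(c-y)_+$. The equality holds because $s\le c$ on $[0,z)$ and $s\ge c$ on $[z,1)$. Thus $U_G\ge U_H$ on $[0,1)$, and also at 1 by continuity. ∎

The proof does not require $\phi$ to be continuous at 0, while the functions $\phi_c$ are continuous. The equivalence therefore holds whether or not continuity is imposed in ii).

### 3.3 Reciprocal ratios and strong r-dominance

Let $a=(f/g)^{(G)}_\uparrow$ be the non-decreasing, right-continuous step function on $[0,1)$ that takes each value $v$ on an interval of length $\mu_G\{f/g=v\}$. It has finitely many steps, because $f/g=0$ outside $S_F$. Define $b=(f/h)^{(H)}_\uparrow$ likewise. By construction,

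$$d_B(G,F)=\int_0^1\phi(a)\,dt,\qquad d_B(H,F)=\int_0^1\phi(b)\,dt,\tag{2}$$

and both $a$ and $b$ have integral 1. The majorization $a\prec b$ thus means that $\int_0^z a\,dt\ge\int_0^z b\,dt$ for all $z\in[0,1]$. We recover theorem 2 of [8].

**Theorem 2.** For $F$, $G$, $H$ as in section 2, $G\precsim^w_F H$ if and only if $a\prec b$.

**Proof.** Suppose that $G\precsim^w_F H$, and fix $z\in[0,1)$. Put $c=b(z)$ and $\phi(u)=(c-u)_+$. By theorem 1 and (2),

$$\int_0^z(c-a)\,dt\le\int_0^1(c-a)_+\,dt\le\int_0^1(c-b)_+\,dt=\int_0^z(c-b)\,dt .$$

Hence $a\prec b$.

Conversely, suppose that $a\prec b$, and fix $c>0$. The set where $ca>1$ has the form $[y,1)$ with $y\in[0,1]$. Since $a$ and $b$ have equal integrals, $\int_y^1a\,dt\le\int_y^1b\,dt$. Therefore

$$\int_0^1\phi_c(a)\,dt=\int_y^1(ca-1)\,dt\le\int_y^1(cb-1)\,dt\le\int_0^1\phi_c(b)\,dt .$$

By (2), this is condition iii) of theorem 1. ∎

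When every point of $S$ has been observed, $d_B$ also makes sense for generators that are not defined at 0, such as $-\ln u$. The same cuts then give corollary 1 of [8].

**Corollary 1.** Suppose that $S_F=S$. Then $G\precsim_F H$ if and only if $d_B(G,F)\le d_B(H,F)$ for every convex function $\phi:(0,\infty)\to\mathbb R$.

**Proof.** Here $U_G(1)=U_H(1)=1$, so weak and strong r-dominance coincide, and the "if" part follows from theorem 1.

For the "only if" part, (1) holds without normalizing $\phi$. Each intermediate polygon $\max(U_H,\ell_1,\dots,\ell_j)$ lies between $U_H$ and $U_G$, so it ends at height 1. At every cut the weights in the proof of proposition 1 therefore add up to exactly 1, and the point 0 is not used. Hence $D(U_G)\le D(U_H)$ as before. ∎

The assumption $S_F=S$ is the setting in which [8] uses strong r-dominance, although it is not repeated in the statement of the corollary there. It cannot simply be dropped. Take $S=\{0,1\}$, $f(0)=1$, $g(0)=2/3$ and $h(0)=1/3$. Then $U_G(z)=2z/3$ and $U_H(z)=z/3$. By theorem 1 the divergences are ordered whenever they are defined, yet $U_G(1)\ne U_H(1)$.

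### 3.4 Application to the Chi-square divergence

**Example 1.** Let $S=\{0,1,2\}$ and

$$f=(0.5,\ 0.5,\ 0),\qquad g=(0.3,\ 0.5,\ 0.2),\qquad h=(0.1,\ 0.6,\ 0.3).$$

The sides of $U_G$ lie on the lines $\ell_1(t)=0.6\,t$ and $\ell_2(t)=t-0.2$. The Chi-square divergence has generator $(u-1)^2$, so it equals $1+D$, where $D$ is computed with $\phi(u)=u^2-2u$. Table 1 follows its value through the two cuts.

| Polygon | Vertices after $(0,0)$ | $1+D$ |
|---|---|---|
| $U_H$ | $(1/2,\ 0.1),\ (1,\ 0.7)$ | $23/12$ |
| $\max(U_H,\ell_1)$ | $(5/6,\ 0.5),\ (1,\ 0.7)$ | $19/36$ |
| $\max(U_H,\ell_1,\ell_2)=U_G$ | $(1/2,\ 0.3),\ (1,\ 0.8)$ | $1/3$ |

Table 1: the Chi-square divergence decreases at each cut.

The first cut leaves the endpoint fixed, and its weights are $1/5$ and $4/5$. The second raises the endpoint from $\mu_H(S_F)=0.7$ to $\mu_G(S_F)=0.8$. Its weights are $2/5$ and $2/5$, and the remaining $1/5$ goes to the point 0.

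## 4 Conclusion

For discrete distributions with a common support and a finitely supported reference distribution, the consistency of divergences of the form B with weak r-dominance reduces to the finite Jensen inequality, used once for each side of a Lorenz polygon. The argument also explains why [8] requires $\phi$ to be defined at 0. This value enters exactly when a cut raises the endpoint of the polygon, that is, when it increases the probability of the observed set.

## References

[1] Blackwell, D., Equivalent comparisons of experiments, *The Annals of Mathematical Statistics*, 24, 1953, pp. 265-272.

[2] Bogomolny, A., Perimeters of convex polygons, one within the other, *Cut-the-Knot*, www.cut-the-knot.org/m/Geometry/PerimetersOfTwoConvexPolygons.shtml.

[3] Chacon, R. V., Walsh, J. B., One-dimensional potential embedding, *Séminaire de Probabilités X*, Lecture Notes in Mathematics 511, Springer, 1976, pp. 19-23.

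[4] Gushchin, A. A., Borzykh, D. A., Integrated quantile functions: properties and applications, *Modern Stochastics: Theory and Applications*, 4, 2017; arXiv:1801.00977.

[5] Hardy, G. H., Littlewood, J. E., Pólya, G., Some simple inequalities satisfied by convex functions, *Messenger of Mathematics*, 58, 1929, pp. 145-152.

[6] Joe, H., Majorization and divergence, *Journal of Mathematical Analysis and Applications*, 148 (2), 1990, pp. 287-305.

[7] Karamata, J., Sur une inégalité relative aux fonctions convexes, *Publ. Math. Univ. Belgrade*, 1, 1932, pp. 145-148.

[8] Lando, T., Bertoli-Barsotti, L., Statistical functionals consistent with a weak relative majorization ordering: applications to the minimum divergence estimation, *WSEAS Transactions on Mathematics*, 13, 2014.

[9] Marshall, A. W., Olkin, I., Arnold, B. C., *Inequalities: Theory of Majorization and Its Applications*, 2nd edition, Springer, New York, 2011.

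[10] Müller, A., Rüschendorf, L., On the optimal stopping values induced by general dependence structures, *Journal of Applied Probability*, 38, 2001, pp. 672-684.

[11] Niculescu, C. P., Popovici, F., The extension of majorization inequalities within the framework of relative convexity, *Journal of Inequalities in Pure and Applied Mathematics*, 7 (1), 2006, article 27.

[12] Renes, J. M., Relative submajorization and its use in quantum resource theories, *Journal of Mathematical Physics*, 57, 2016; arXiv:1510.03695.

[13] Sason, I., Verdú, S., f-divergence inequalities, *IEEE Transactions on Information Theory*, 62 (11), 2016, pp. 5973-6006.

[14] Van Erven, T., Harremoës, P., Rényi divergence and majorization, *Proceedings of the 2010 IEEE International Symposium on Information Theory*, 2010, pp. 1335-1339; arXiv:1001.4448.
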